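\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm}

\numberwithin{equation}{section}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cco}{\overline{co}}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\tr}{tr}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]

\title[Forward Euler With Lipschitz Convex Hull]{The Forward Euler Scheme for Bounded Differential Inclusions With Lipschitz Convex Hull Converges With Rate One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The Forward Euler method is known to converge with rate one for differential inclusions in $\R^d$ whose right-hand side is bounded, compact-valued and Lipschitz continuous. We show that it is enough for the closed convex hull of the right-hand side to be bounded and Lipschitz continuous. The right-hand side itself may be discontinuous everywhere. The convergence is to the solution paths of the convexified inclusion. In particular, the scheme for a bounded convex Lipschitz inclusion keeps rate one when only extreme points are used as velocities, and $O(\Delta t^{-(d-1)/2})$ extreme points per step suffice. The proof rests on a vector balancing theorem. If an opponent offers sets one at a time, and their convex hulls are uniformly bounded, contain the origin and are known in advance up to a constant factor, then one can choose a vector from each set so that all partial sums stay bounded.
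\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
This paper concerns the approximation of the differential inclusion
\begin{equation}\label{eq:DI}
\begin{split}
x'(t)&\in G\big(x(t)\big),\quad 0\le t\le T,\\
x(0)&=x_0,
\end{split}
\end{equation}
where the values of $G$ are non-empty compact convex subsets of $\R^d$. Solutions are absolutely continuous and satisfy the inclusion almost everywhere. We write $\abs{\cdot}$ for the Euclidean norm, $B$ for its closed unit ball, and $\mathcal H$ for the Hausdorff distance. Sums of sets are Minkowski sums. The convex hull, the closed convex hull and the set of extreme points are denoted by $\co$, $\cco$ and $\ext$. The basic assumptions are that, with constants $K,L>0$,
\begin{gather}
G(x)\subset KB,\label{eq:bound}\\
\mathcal H\big(G(x),G(y)\big)\le L\abs{x-y}\label{eq:Lip}
\end{gather}
for all $x,y\in\R^d$.

Let $\Delta t=T/N$ and $t_n=n\Delta t$. We study the Forward Euler scheme
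\begin{equation}\label{eq:FE}
\begin{split}
\xi_{n+1}&\in\xi_n+\Delta t\,F(\xi_n),\quad n=0,\ldots,N-1,\\
\xi_0&=x_0,
\end{split}
\end{equation}
in which the velocities are taken from sets $F(x)$ with
\begin{equation}\label{eq:hull}
\cco F(x)=G(x).
\end{equation}
This situation arises in two ways. Either a nonconvex inclusion $x'\in F(x)$ is given and \eqref{eq:DI} is its relaxation, or \eqref{eq:DI} is given and one wants to compute with few velocities. In the second case the natural choice is $F=\ext G$. In continuous time nothing is lost by this choice, since the solutions of $x'\in\ext G(x)$ are dense among those of \eqref{eq:DI}; see \cite{DBP,Tolstonogov}. We ask how much is lost in discrete time.

For $F=G$, Dontchev and Farkhi \cite{DF89} proved convergence with rate one. Grammel \cite{Grammel} obtained rate one half for reduced velocity sets such as the extreme points. Sandberg proved rate one for nonconvex $F$, first for reachable sets \cite{S1} and then for solution paths \cite{S2}. By the latter result, every solution $x$ is approximated by a solution of \eqref{eq:FE} with
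\begin{equation}\label{eq:Sandberg}
\max_{0\le n\le N}\abs{x(t_n)-\xi_n}\le K\big(e^{LT}d(d+1)+2d+LTe^{LT}\big)\Delta t.
\end{equation}

The estimate \eqref{eq:Sandberg} requires that $F$ itself is compact-valued and Lipschitz continuous. First order convergence in the nonconvex case has been taken to justify computing with extreme points only, see \cite{Rieger}, but $\ext G$ does not inherit the regularity of $G$. For example, let $g:\R^2\to[-1,1]$ be Lipschitz and
\begin{equation*}
G(x)=\co\big\{(-1,0),\,(1,0),\,(0,-1),\,(0,g(x))\big\}.
\end{equation*}
There is a fourth extreme point exactly when $g(x)>0$. Hence $\ext G$ jumps on the boundary of $\{g>0\}$, which may have positive measure. In general, a velocity that is available on the reference path need not be close to any velocity that is available at the point $\xi_n$ which the scheme has reached.

In Section \ref{sec:results} we show that no regularity of $F$ is needed. Under \eqref{eq:bound}, \eqref{eq:Lip} and \eqref{eq:hull} alone, every solution of \eqref{eq:DI} is approximated by a solution of \eqref{eq:FE}, and conversely, with
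\begin{equation}\label{eq:intro}
\max_{0\le n\le N}\abs{x(t_n)-\xi_n}\le C_d\,Ke^{LT}\Delta t,
\end{equation}
where $C_d$ depends only on the dimension. The theorem also allows an error in \eqref{eq:hull}. For $d\ge2$ this gives a first order scheme with $O(N^{(d-1)/2})$ velocities per step, whereas an approximation of the set $G(x)$ itself to accuracy $\Delta t$ in general takes order $N^d$ points. Our constant $C_d$ is much larger than the one in \eqref{eq:Sandberg}, but it may be replaced by an absolute constant times $d(d+\log N)$.

The main step is a theorem on balancing vectors. Suppose that one vector is to be chosen from each of the sets $V_1,\ldots,V_m\subset B$, where $0\in\co V_n$. If all the sets are known in advance, the partial sums can be kept in $2dB$, by a theorem of B\'ar\'any and Grinberg \cite{BG}. For sets of the form $\{v,-v\}$, a bound of order $\sqrt d$ is given in \cite{OpenAI}. If instead an opponent selects $V_n$ after seeing the earlier choices, and $d\ge 2$, then the sum can be forced to have length $\sqrt m$. It suffices to offer $\{v,-v\}$ with $v$ a unit vector orthogonal to the current sum; see \cite{Spencer77}. This growth corresponds to rate one half. Bounded sums are again possible if $v$ must come from a fixed finite set \cite{Barany}.

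In \eqref{eq:FE} the set $F(\xi_n)$ depends on the earlier choices in an arbitrary way, and only its convex hull can be predicted, approximately. We prove that this information is sufficient to keep the sums bounded. The proof occupies Section \ref{sec:game}.

\section{The Results}\label{sec:results}
We work under somewhat more general assumptions than those above. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\omega(0)=0$ and $\omega(r)>0$ for $r>0$. In place of \eqref{eq:Lip} we assume
\begin{equation}\label{eq:modulus}
\mathcal H\big(G(x),G(y)\big)\le\omega(\abs{x-y}),
\end{equation}
together with a one-sided Lipschitz condition with constant $\mu\in\R$: for all $x,y$ and all $v\in G(x)$ there is a $w\in G(y)$ such that
\begin{equation}\label{eq:OSL}
(x-y)\cdot(v-w)\le\mu\abs{x-y}^2.
\end{equation}
Condition \eqref{eq:Lip} implies both of these, with $\omega(r)=Lr$ and $\mu=L$. In place of \eqref{eq:hull} we assume that, for some $\varepsilon\ge0$ and all $x$,
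\begin{equation}\label{eq:approxhull}
\emptyset\ne F(x)\subset KB,\qquad \mathcal H\big(\cco F(x),G(x)\big)\le\varepsilon .
\end{equation}

We need one known result on convex inclusions. It is a special case of the Filippov type theorem of Donchev and Farkhi \cite{DF98}.

\begin{thm}\label{thm:Filippov}
Let $G$ satisfy \eqref{eq:bound}, \eqref{eq:modulus} and \eqref{eq:OSL}. Let $y:[s,T]\to\R^d$ be absolutely continuous with $y'\in G(y)+\kappa B$ a.e., where $\kappa\ge 0$. Then for every $z_0\in\R^d$ there is a solution of $z'\in G(z)$, $z(s)=z_0$, such that
\begin{equation*}
\abs{z(t)-y(t)}\le e^{\mu(t-s)}\abs{z_0-y(s)}+\kappa\int_0^{t-s}e^{\mu r}\,dr,\quad s\le t\le T.
\end{equation*}
\end{thm}

The balancing theorem concerns the following game. A number $\theta\in(0,1]$ and compact convex sets $P_1,\ldots,P_m$ with $0\in P_n\subset B$ are announced at the start. In round $n$ the \emph{opponent}, who knows all earlier moves, offers a set $V_n$ such that
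\begin{equation}\label{eq:offer}
\theta P_n\subset\cco V_n\subset P_n .
\end{equation}
The \emph{player} then chooses $v_n\in V_n$. The origin may lie arbitrarily close to the boundary of $P_n$, or on it, and no relation between different sets $P_n$ is assumed.

\begin{thm}\label{thm:balance}
There is an absolute constant $c\ge1$ such that the player has a strategy which guarantees
\begin{equation*}
\max_{1\le n\le m}\abs{v_1+\cdots+v_n}\le
\min\Big\{(2d)^{cd^2}\theta^{-3d},\ \frac{c\,d(d+\log m)}{\theta}\Big\}.
\end{equation*}
In particular, there is a bound which depends only on $d$ and $\theta$.
\end{thm}

This is proved in Section \ref{sec:game}. We use it with $\theta=1/2$ and at most $N$ rounds, and therefore put
\begin{equation}\label{eq:R}
R=\min\big\{8^d(2d)^{cd^2},\ 2c\,d(d+\log N)\big\}.
\end{equation}
The main result follows.

\begin{thm}\label{thm:main}
Let $G$ have non-empty compact convex values and satisfy \eqref{eq:bound}, \eqref{eq:modulus} and \eqref{eq:OSL}. Let $F$ be any set-valued function which satisfies \eqref{eq:approxhull}. Then for every solution $x$ of \eqref{eq:DI} there is a solution $\{\xi_n\}$ of \eqref{eq:FE} such that
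\begin{equation}\label{eq:main}
\max_{0\le n\le N}\abs{x(t_n)-\xi_n}\le
280R\Big(K\Delta t+\big(\omega(K\Delta t)+\varepsilon\big)\int_0^Te^{\mu t}\,dt\Big).
\end{equation}
Conversely, for every solution of \eqref{eq:FE} there is a solution of \eqref{eq:DI} such that \eqref{eq:main} holds.

In particular, if \eqref{eq:bound}, \eqref{eq:Lip} and \eqref{eq:hull} hold, for instance with $F=\ext G$, then both statements hold with the right-hand side $280RKe^{LT}\Delta t$.
\end{thm}

\begin{proof}
Put
\begin{equation*}
\kappa=\omega(K\Delta t)+\varepsilon,\qquad
\rho=20RK\Delta t,\qquad
\Gamma=\int_0^Te^{\mu t}\,dt,
\end{equation*}
and let $m=\max\{1,\lfloor K/(7\kappa)\rfloor\}$. Then $m\ge K/(14\kappa)$.

\emph{Step 1.} We first track a path for at most $m$ steps. Let $1\le l\le\min\{m,N\}$, and let $\eta_0,\ldots,\eta_l$ be points such that
\begin{equation}\label{eq:quot}
\tilde w_k:=\frac{\eta_{k+1}-\eta_k}{\Delta t}\in KB\cap\big(G(\eta_k)+\kappa B\big),\quad 0\le k<l.
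\end{equation}
We claim that there are points $\xi_0=\eta_0$ and $\xi_{k+1}\in\xi_k+\Delta tF(\xi_k)$ with
\begin{equation}\label{eq:window}
\abs{\xi_k-\eta_k}\le\rho,\quad 0\le k\le l.
\end{equation}
If $l=1$, any step will do, since the error is at most $2K\Delta t$. We may therefore assume that $l\le K/(7\kappa)$.

Choose $w_k\in G(\eta_k)$ with $\abs{w_k-\tilde w_k}\le\kappa$, and let
\begin{equation*}
\delta=\min\{\omega(\rho)+\varepsilon,\,2K\},\qquad
P_k=G(\eta_k)-w_k+4\delta B.
\end{equation*}
By the concavity of $\omega$ we have $\delta\le20R\kappa$. The sets $P_k$ are determined by the reference path, and $0\in P_k\subset10KB$. We follow the strategy of Theorem \ref{thm:balance} for these sets, scaled by $10K$, with $\theta=1/2$.

Suppose that $\xi_k$ has been constructed and satisfies \eqref{eq:window}. Then $\mathcal H(\cco F(\xi_k),G(\eta_k))\le\delta$. Let the opponent offer
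\begin{equation*}
V_k=F(\xi_k)-w_k+3\delta B.
\end{equation*}
Since $G(\eta_k)-w_k$ is convex and contains the origin,
\begin{equation*}
\tfrac12P_k\subset G(\eta_k)-w_k+2\delta B\subset\cco V_k\subset P_k,
\end{equation*}
so the offer is legal. The strategy selects a point $v_k=f_k-w_k+r_k$ with $f_k\in F(\xi_k)$ and $\abs{r_k}\le3\delta$. We set $\xi_{k+1}=\xi_k+\Delta t f_k$. Then
\begin{align*}
\abs{\xi_{k+1}-\eta_{k+1}}
&=\Delta t\,\Big|\sum_{i=0}^k\big(v_i-r_i+w_i-\tilde w_i\big)\Big|\\
&\le\Delta t\big(10KR+l(3\delta+\kappa)\big)
\le\Delta t\Big(10KR+\frac{61}{7}KR\Big)\le\rho.
\end{align*}
The claim follows by induction.

\emph{Step 2.} We restart the construction every $m$ steps. Suppose that $\xi_{jm}$ has been constructed and $jm<N$. By Theorem \ref{thm:Filippov} there is a solution of $z'\in G(z)$ with $z(t_{jm})=\xi_{jm}$ and
\begin{equation*}
\abs{z(t)-x(t)}\le e^{\mu(t-t_{jm})}\abs{\xi_{jm}-x(t_{jm})}.
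\end{equation*}
On $[t_n,t_{n+1}]$ the derivative $z'$ belongs to the compact convex set $KB\cap(G(z(t_n))+\kappa B)$. Hence the points $\eta_k=z(t_{jm+k})$ satisfy \eqref{eq:quot}. By Step 1 the Euler path can be continued so that
\begin{equation*}
\abs{\xi_n-x(t_n)}\le e^{\mu(t_n-t_{jm})}\abs{\xi_{jm}-x(t_{jm})}+\rho
\end{equation*}
for $jm<n\le\min\{(j+1)m,N\}$. We iterate this inequality from $\xi_0=x_0$ and compare the resulting sum with the integral of the monotone function $e^{\mu t}$. This gives
\begin{align*}
\abs{\xi_n-x(t_n)}&\le\rho\Big(1+\sum_{j\ge1,\ jm<n}e^{\mu(t_n-t_{jm})}\Big)\\
&\le\rho\Big(2+\frac{\Gamma}{m\Delta t}\Big)
\le40RK\Delta t+280R\kappa\Gamma,
\end{align*}
which proves \eqref{eq:main}.

\emph{Step 3.} Conversely, let $y$ be the piecewise linear interpolant of a solution of \eqref{eq:FE}. For $t_n<t<t_{n+1}$,
\begin{equation*}
y'(t)\in F(\xi_n)\subset G(\xi_n)+\varepsilon B\subset G\big(y(t)\big)+\kappa B.
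\end{equation*}
Theorem \ref{thm:Filippov} gives a solution of \eqref{eq:DI} within distance $\kappa\Gamma$ of $y$.

Finally, if $\omega(r)=Lr$, $\mu=L$ and $\varepsilon=0$, then $K\Delta t+\kappa\Gamma=Ke^{LT}\Delta t$.
\end{proof}

Assume for the moment \eqref{eq:bound}, \eqref{eq:Lip} and \eqref{eq:hull}. If \eqref{eq:OSL} holds with $\mu<0$, then the error is at most $280RK(1+L/\abs{\mu})\Delta t$, and this is bounded uniformly in $T$ for a given step size.

The three assumptions can also be expressed through the Hamiltonian $H(x,p)=\inf_{v\in F(x)}p\cdot v$ alone. They say that
\begin{equation*}
\abs{H(x,p)}\le K\abs p,\qquad \abs{H(x,p)-H(y,p)}\le L\abs{x-y}\,\abs p.
\end{equation*}
Thus, for a Lipschitz terminal cost $u_N$, the dynamic programming recursion $u_n(x)=\inf_{v\in F(x)}u_{n+1}(x+\Delta t\,v)$ approximates the value function of \eqref{eq:DI} with rate one, whichever family of velocities is used to represent such a Hamiltonian.

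The same proof compares the nonconvex scheme with the convexified one when the right-hand side changes arbitrarily from step to step.

\begin{thm}\label{thm:difference}
Let $F_0,\ldots,F_{N-1}$ have non-empty values, and assume that each $G_n=\cco F_n$ satisfies \eqref{eq:bound} and \eqref{eq:Lip}. For every sequence with $\eta_{n+1}\in\eta_n+\Delta tG_n(\eta_n)$ there is a sequence with $\xi_0=\eta_0$ and $\xi_{n+1}\in\xi_n+\Delta tF_n(\xi_n)$ such that
\begin{equation*}
\max_{0\le n\le N}\abs{\eta_n-\xi_n}\le280RKe^{LT}\Delta t.
\end{equation*}
\end{thm}

\begin{proof}
Step 1 above does not use that the maps are the same in every step. In Step 2 we replace $z$ by the solution of the convexified scheme which starts at $\xi_{jm}$ and always takes the available velocity nearest to that of $\{\eta_n\}$. By \eqref{eq:Lip}, its distance to $\{\eta_n\}$ grows at most by the factor $1+L\Delta t\le e^{L\Delta t}$ per step. The rest is unchanged, with $\mu=L$ and $\kappa=LK\Delta t$.
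\end{proof}

No weaker modulus of continuity gives rate one in this theorem. Let $\omega$ be bounded, with $\omega(r)/r\to\infty$ as $r\to0$, and let
\begin{equation*}
F(x^1,x^2)=\big\{\big(1,\omega(\abs{x^1})\big),\ \big({-1},\omega(\abs{x^1})\big)\big\}.
\end{equation*}
Then $\co F$ satisfies \eqref{eq:modulus}, and $\eta_n\equiv0$ solves the convexified scheme. Every solution of \eqref{eq:FE} from the origin has $\abs{\xi^1_n}\ge\Delta t$ for odd $n$. Hence $\xi_N^2\ge\lfloor N/2\rfloor\Delta t\,\omega(\Delta t)$, which is not $O(\Delta t)$.

We turn to the fully discrete case, where only $M$ velocities are used at each point. By an \emph{$M$-point rule} we mean any map which assigns to each non-empty compact convex set $C\subset KB$ a non-empty set of at most $M$ extreme points of $C$. Applying the rule to $G(x)$ defines $F(x)$.

\begin{thm}\label{thm:fullydiscrete}
Let $d\ge2$. There are constants $C_d',c_d'>0$, depending only on $d$, such that the following holds for all $M\ge1$.
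\begin{enumerate}
\item There is an $M$-point rule such that, for every $G$ satisfying \eqref{eq:bound} and \eqref{eq:Lip}, both approximation statements of Theorem \ref{thm:main} hold with the right-hand side
\begin{equation*}
C_d'Ke^{LT}\big(\Delta t+TM^{-2/(d-1)}\big).
\end{equation*}
\item For every $M$-point rule and $G\equiv KB$, there is a solution $x$ of \eqref{eq:DI} such that all solutions of \eqref{eq:FE} satisfy
\begin{equation*}
\max_{0\le n\le N}\abs{x(t_n)-\xi_n}\ge c_d'K\big(\Delta t+TM^{-2/(d-1)}\big).
\end{equation*}
\end{enumerate}
\end{thm}

\begin{proof}
(1) We use the polytope approximation of Bronshtein and Ivanov \cite{BI}, and recall the short argument. For $0<r\le K$ the sphere of radius $2K$ has an $r$-net with at most $A_d(K/r)^{d-1}$ points. Project these points to their nearest points in $C$.

Let $p$ be a unit vector and let $v\in C$ maximize $p\cdot v$. For some $t\ge K$ the point $y=v+tp$ lies on the sphere, and its projection is $v$. Let $y'$ be a point of the net with $\abs{y-y'}\le r$, and let $v'$ be its projection. Then $\abs{v-v'}\le r$ and $(y'-v')\cdot(v-v')\le0$. Therefore
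\begin{equation*}
t\,p\cdot(v-v')\le\big((y-v)-(y'-v')\big)\cdot(v-v')\le r^2.
\end{equation*}
So the convex hull of the projected points is within distance $r^2/K$ of $C$.

Each projected point is a convex combination of at most $d+1$ extreme points of $C$. If $M\ge(d+1)A_d$, we determine $r$ by $(d+1)A_d(K/r)^{d-1}=M$ and let the rule return these extreme points. For smaller $M$ it returns any single extreme point. In both cases \eqref{eq:approxhull} holds with $\varepsilon\le A_d'KM^{-2/(d-1)}$, where $A_d'$ depends only on $d$. Now apply Theorem \ref{thm:main}.

(2) Here $F$ is a fixed set of at most $M$ vectors of length $K$. The constant solution is therefore missed by $K\Delta t$ in the first step. By comparing areas, $M$ caps of angular radius $a_dM^{-1/(d-1)}$ cannot cover the unit sphere if $a_d>0$ is small enough. Hence there is a unit vector $p$ with $p\cdot v\le K(1-a_d'M^{-2/(d-1)})$ for all $v\in F$, where $a_d'>0$. The solution $x(t)=x_0+Ktp$ is missed by at least $a_d'KTM^{-2/(d-1)}$ at time $T$. One of these two solutions has the stated property.
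\end{proof}

\section{The balancing game}\label{sec:game}
This section contains two results, Theorems \ref{thm:bounded} and \ref{thm:log}, which give the two bounds in Theorem \ref{thm:balance}.

Both proofs use the following device; compare \cite{Spencer94}. By backward induction, in a game of perfect information with finitely many rounds one of the two sides has a winning strategy. To show that the player has one, it is therefore enough to fix a strategy of the opponent and find one winning play against it. We find that play by letting the player choose at random. All offers will be finite, so there are only finitely many plays against a fixed strategy and no questions of measurability arise.

A \emph{symmetric body} is a compact convex set $Z=-Z$ with non-empty interior, and $\norm{\cdot}_Z$ is the norm with unit ball $Z$. We need Auerbach's lemma in the following form.

\begin{thm}\label{thm:Auerbach}
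For every symmetric body $Z\subset\R^d$ there are vectors $p_1,\ldots,p_d$ such that $\max_{z\in Z}p_k\cdot z=1$ for each $k$, and
\begin{equation*}
\norm v_Z\le\sum_{k=1}^d\abs{p_k\cdot v}\quad\text{for all }v\in\R^d.
\end{equation*}
\end{thm}

One may take the coordinate functionals of a basis which has the largest determinant among all bases contained in $Z$.

The bound which is independent of the number of rounds is proved by induction on the dimension. For this we replace \eqref{eq:offer} by a condition that survives the induction step. Let $Z$ be a symmetric body and $\Lambda\ge1$. We call a finite set $V$ \emph{$(Z,\Lambda)$-admissible} if for every $a\in Z$ there is a random vector $v$ with values in $V$ such that
\begin{equation}\label{eq:admissible}
\E v=a,\qquad\E\norm v_Z\le\Lambda.
\end{equation}
Thus $V$ may contain points far outside $Z$, provided that they are needed only with small probability. We write $\abs\cdot_\infty$ for the maximum norm.

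\begin{thm}\label{thm:bounded}
Let $\Lambda\ge1$ and symmetric bodies $Z_1,\ldots,Z_m\subset[-1,1]^d$ be announced in advance. Suppose that in round $n$ the opponent offers a $(Z_n,\Lambda)$-admissible set $V_n\subset[-1,1]^d$, and the player chooses $v_n\in V_n$. Then the player can guarantee
\begin{equation*}
\max_{1\le n\le m}\abs{v_1+\cdots+v_n}_\infty\le D(d,\Lambda),
\end{equation*}
where $D(0,\Lambda)=0$ and
\begin{equation}\label{eq:recursion}
D(d,\Lambda)=49000\,d^2\Lambda^3\big(D(d-1,32d\Lambda)+1\big).
\end{equation}
\end{thm}

\begin{proof}
In $\R^0=\{0\}$ a set is admissible when it is non-empty, and there is nothing to prove. Let $d\ge1$ and assume the theorem in dimension $d-1$, for all $\Lambda$. We may assume that a legal offer exists in every round, since otherwise the game can be truncated. Put
\begin{equation*}
b=7000\,d\Lambda^2,\qquad\norm\cdot_n=\norm\cdot_{Z_n}.
\end{equation*}
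We shall group the rounds into long blocks. Over a block, one coordinate of the sum can be steered accurately by random play. What remains of the block will be a single round of a game in dimension $d-1$.

\emph{Step 1.} We set up the blocks. Let $a_n=\max_{z\in Z_n}\abs z_\infty\in(0,1]$, so that
\begin{equation}\label{eq:an}
\abs v_\infty\le a_n\norm v_n.
\end{equation}
Choose $z_n\in Z_n$ and an index $i(n)$ such that coordinate number $i(n)$ of $z_n$ equals $a_n$. The player treats the rounds with a given value of $i(n)$ as a separate game. It suffices to keep the partial sums in each of these $d$ games bounded by
\begin{equation}\label{eq:goal}
7\Lambda b\,(D'+1),\qquad D'=D(d-1,32d\Lambda),
\end{equation}
because $d$ times this number is $D(d,\Lambda)$. We may thus assume that $i(n)=1$ for all $n$. We write $v=(v^1,\hat v)\in\R\times\R^{d-1}$.

Divide the rounds into consecutive blocks $I_1,\ldots,I_J$ with
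\begin{equation*}
A_j:=\sum_{n\in I_j}a_n\in[b,b+1],
\end{equation*}
followed by a remainder in which $\sum a_n<b$. In the remainder the player chooses points with $\norm{v_n}_n\le\Lambda$, which exist by \eqref{eq:admissible}. By \eqref{eq:an} these rounds contribute at most $\Lambda b$. If $J=0$ we are done.

Define $s_j\in[-1,1]^{d-1}$ by
\begin{equation*}
\sum_{n\in I_j}z_n=A_j\,(1,s_j),
\end{equation*}
and put $s_{J+1}=s_J$ and $u_j=s_j-s_{j+1}$. The map $\pi_jv=\hat v-v^1s_j$ is the projection onto $\R^{d-1}$ along $(1,s_j)$. It satisfies $\abs{\pi_jv}_\infty\le2\abs v_\infty$.

Let $e_j$ be the sum of all vectors chosen before block $j$, with $e_{J+1}$ the sum after block $J$. Put $x_j=e_j^1$ and $q_j=\pi_je_j$. Then $x_{j+1}=X$ and $q_{j+1}=q_j+Y$, where
\begin{equation}\label{eq:XY}
X=x_j+\sum_{n\in I_j}v_n^1,\qquad Y=\sum_{n\in I_j}\pi_jv_n+Xu_j.
\end{equation}
We call a play of block $j$ \emph{good} if
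\begin{equation*}
\abs X\le\frac b2\qquad\text{and}\qquad\sum_{n\in I_j}\abs{v_n}_\infty\le3\Lambda b.
\end{equation*}
A good play has $\abs Y_\infty\le7\Lambda b$. Finally, define
\begin{equation*}
Z_j'=\sum_{n\in I_j}\pi_jZ_n+\{tbu_j:\abs t\le1\}.
\end{equation*}
This is a symmetric body in $\R^{d-1}$, contained in $[-6b,6b]^{d-1}$. It depends only on the data announced in advance.

In Steps 2--4 we prove the following.

\smallskip
\noindent\textbf{Claim.} \emph{Fix $j$, a value $x_j$ with $\abs{x_j}\le b/2$, and a strategy of the opponent for the rounds in $I_j$. Let $V'$ be the set of values of $Y$ over all good plays against this strategy. Then $V'$ is $(\frac1{16}Z_j',\,32d\Lambda)$-admissible.}
\smallskip

In these three steps all sums over $n$ run over $I_j$, and $\norm\cdot'$ is the norm with unit ball $Z_j'$.

\emph{Step 2.} We construct a random play with a prescribed mean. Let $g\in Z_j'$, and write
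\begin{equation*}
g=\sum_n\pi_jg_n+tbu_j,\qquad g_n\in Z_n,\quad\abs t\le1.
\end{equation*}
Put
\begin{equation*}
\beta=\frac18\Big(tb-\sum_ng_n^1\Big)-x_j,\qquad
\alpha_n=\frac18g_n+\frac\beta{A_j}z_n.
\end{equation*}
Since $\abs\beta\le b/8+A_j/8+b/2\le3A_j/4$, we have $\alpha_n\in Z_n$. Let $\E_n$ denote expectation conditional on the choices before round $n$. By admissibility, the player can choose $v_n$ at random so that
\begin{equation}\label{eq:randomplay}
\E_nv_n=\alpha_n,\qquad\E_n\norm{v_n}_n\le\Lambda.
\end{equation}
We have $\sum_nz_n^1=A_j$ and $\pi_j\sum_nz_n=0$. Hence \eqref{eq:XY} gives
\begin{equation}\label{eq:means}
\E X=\frac{tb}8,\qquad\E Y=\frac g8.
\end{equation}

We also need a bound for $\norm Y'$. Let $\ell_n=\max_{z\in Z_n}\norm{\pi_jz}'$, and let $p_1,\ldots,p_{d-1}$ be given by Theorem \ref{thm:Auerbach} for $Z_j'$. Since $\sum_n\pi_jZ_n\subset Z_j'$,
\begin{equation}\label{eq:leverage}
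\sum_n\ell_n\le\sum_{k=1}^{d-1}\sum_n\max_{z\in Z_n}p_k\cdot\pi_jz\le d-1.
\end{equation}
Moreover $\norm{u_j}'\le1/b$, and so
\begin{equation}\label{eq:Ynorm}
\norm Y'\le\sum_n\ell_n\norm{v_n}_n+\frac{\abs X}b.
\end{equation}

\emph{Step 3.} We show that the plays which are not good contribute little to $\E Y$. A bound on their probability would not be enough for this, because $\norm{v_n}_n$ has no uniform bound. Define martingale differences in $\R^2$, and their sum, by
\begin{equation*}
\zeta_n=\big(v_n^1,\abs{v_n}_\infty\big)-\E_n\big(v_n^1,\abs{v_n}_\infty\big),
\qquad S=\sum_n\zeta_n.
\end{equation*}
Since $\abs{v_n}_\infty\le1$, it follows from \eqref{eq:an} and \eqref{eq:randomplay} that
\begin{equation*}
\abs{\zeta_n}^2\le5,\qquad
\E_n\abs{\zeta_n}^2\le2\E_n\abs{v_n}_\infty\le2\Lambda a_n.
\end{equation*}
Consequently
\begin{equation}\label{eq:second}
\E\abs S^2\le2\Lambda A_j\le4\Lambda b.
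\end{equation}

For a fixed $n$, write $S=S_-+\zeta_n+S_+$, where $S_-$ and $S_+$ are the sums over the earlier and the later rounds of the block. Conditioning on the choices before round $n$ gives
\begin{equation*}
\E\big[\norm{v_n}_n\abs{S_-}^2\big]\le\Lambda\,\E\abs{S_-}^2\le2\Lambda^2\sum_{k\in I_j,\,k<n}a_k.
\end{equation*}
Conditioning on the choices up to and including round $n$ gives
\begin{equation*}
\E\big[\norm{v_n}_n\abs{S_+}^2\big]\le2\Lambda^2\sum_{k\in I_j,\,k>n}a_k.
\end{equation*}
As $\abs S^2\le3(\abs{S_-}^2+5+\abs{S_+}^2)$, we obtain
\begin{equation}\label{eq:weighted}
\E\big[\norm{v_n}_n\abs S^2\big]\le3\Lambda(4\Lambda b+5)\le27\Lambda^2b.
\end{equation}

Let $\mathcal B$ be the event $\abs S>b/4$. We always have
\begin{equation*}
\abs X\le\frac b8+\abs S,\qquad\sum_n\abs{v_n}_\infty\le\Lambda A_j+\abs S,
\end{equation*}
so every play outside $\mathcal B$ is good. On $\mathcal B$ we have $1\le16\abs S^2/b^2$ and $\abs X/b\le6\abs S^2/b^2$. Hence \eqref{eq:leverage}--\eqref{eq:weighted} and the choice of $b$ yield
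\begin{equation}\label{eq:bad}
\begin{split}
\Prob(\mathcal B)&\le\frac{64\Lambda}b\le\frac12,\\
\E\big[\norm Y'\mathbf 1_{\mathcal B}\big]&\le\frac{432(d-1)\Lambda^2}b+\frac{24\Lambda}b\le\frac1{16}.
\end{split}
\end{equation}

\emph{Step 4.} We condition on the complement $\mathcal B^c$. Let $W$ be the set of means of those probability distributions on $V'$ under which $\norm\cdot'$ has expectation at most $2d\Lambda$. Since $V'$ is finite, $W$ is compact and convex. By \eqref{eq:leverage}, \eqref{eq:Ynorm} and \eqref{eq:bad},
\begin{equation*}
\E\big[\norm Y'\ \big|\ \mathcal B^c\big]\le2\Big((d-1)\Lambda+\frac12\Big)\le2d\Lambda.
\end{equation*}
Thus $\E[Y\mid\mathcal B^c]\in W$ for every choice of $g$. In particular $V'$ is non-empty, which proves the Claim if $d=1$.

If $d\ge2$, let $p\in\R^{d-1}$ be non-zero, and choose $g\in Z_j'$ to maximize $p\cdot g$. Then $p\cdot g>0$, and $p\cdot y\le(p\cdot g)\norm y'$ for all $y$. By \eqref{eq:means} and \eqref{eq:bad},
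\begin{equation*}
p\cdot\E[Y\mid\mathcal B^c]
=\frac{p\cdot g/8-p\cdot\E[Y\mathbf 1_{\mathcal B}]}{\Prob(\mathcal B^c)}
\ge\frac{p\cdot g}{16}.
\end{equation*}
Since $p$ is arbitrary, the separation theorem gives $\frac1{16}Z_j'\subset W$. The norm with unit ball $\frac1{16}Z_j'$ is $16\norm\cdot'$, so the Claim follows.

\emph{Step 5.} We apply the induction hypothesis. Consider a reduced game with $J$ rounds in $\R^{d-1}$. In its round $j$, the legal offers are the $(\frac1{16}Z_j',32d\Lambda)$-admissible subsets of $[-7\Lambda b,7\Lambda b]^{d-1}$. Call a point $q$ \emph{safe at stage $j$} if $\abs q_\infty\le7\Lambda bD'$ and the player, starting round $j$ with partial sum $q$, can keep all later partial sums within the same bound. At stage $J+1$ only the inequality is required.

By the induction hypothesis, applied after division by $7\Lambda b$, the origin is safe at stage $1$. If $q$ is safe at stage $j\le J$, then every legal offer in round $j$ contains a point $Y$ such that $q+Y$ is safe at stage $j+1$.

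We return to the original game. The player maintains the two conditions
\begin{equation}\label{eq:invariant}
\abs{x_j}\le b/2,\qquad q_j\text{ is safe at stage }j.
\end{equation}
They hold for $j=1$. Suppose that they hold at the start of block $j$. Regard this block as a game of its own, which the player wins if the play is good and $q_j+Y$ is safe at stage $j+1$. For any strategy of the opponent, the Claim shows that $V'$ is a legal offer in the reduced game. Hence some play against that strategy is a win for the player. It follows that the player has a winning strategy for the block, and \eqref{eq:invariant} holds for $j+1$.

Since $e_j=(x_j,\,q_j+x_js_j)$, we get $\abs{e_j}_\infty\le7\Lambda bD'+b/2$ for $1\le j\le J+1$. Within a block, or within the remainder, the partial sum moves by at most $3\Lambda b$. This proves the bound \eqref{eq:goal}.
\end{proof}

The next bound is polynomial in the dimension, at the price of a logarithm of the number of rounds. The linear feedback in its proof is adapted from the self-balancing walk of Alweiss, Liu and Sawhney \cite{ALS}, where the vectors do not depend on the earlier choices. The determinant argument is that of Kiefer and Wolfowitz \cite{KW}.

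\begin{thm}\label{thm:log}
In the game of Theorem \ref{thm:balance}, assume that the origin is an interior point of every $P_n$ and that all offers are finite. Then the player can keep all partial sums in $rB$, where
\begin{equation*}
r=\frac{24d(2d+\log m)}\theta .
\end{equation*}
\end{thm}

\begin{proof}
Consider the matrices $\E[vv^T]$, where $v$ ranges over the random vectors in $P_n$ with mean zero. They form a compact convex set which contains a positive definite matrix. Let $\Sigma_n$ be an element of largest determinant. For any other element $A$, differentiation of $\log\det$ along the segment from $\Sigma_n$ to $A$ gives $\tr(\Sigma_n^{-1}A)\le d$. Hence $A\preceq d\Sigma_n$ in the order of symmetric matrices. Also $\Sigma_n\preceq I$. We note two consequences.
\begin{enumerate}
\item If $v$ takes values in $P_n$ and $-\E v\in P_n$, then $\E[vv^T]\preceq2d\Sigma_n$. Indeed, the equal mixture of the law of $v$ and the point mass at $-\E v$ has mean zero.
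\item We have $\Sigma_nB\subset P_n\cap(-P_n)$. Indeed, let $v$ realize $\Sigma_n$ and let $\abs e\le1$. Then $\Sigma_ne=\E[(1+v\cdot e)v]$, and the weight $1+v\cdot e$ is non-negative with mean one.
\end{enumerate}

Fix a strategy of the opponent. Put $\gamma=\theta/r\le1$ and $e_n=v_1+\cdots+v_n$, with $e_0=0$. As long as the partial sums have stayed in $rB$, let the player choose $v_n$ at random with conditional mean $-\gamma\Sigma_ne_{n-1}$. This is possible by (2) and \eqref{eq:offer}. Let $\zeta_n$ be $v_n$ minus this mean, and put $\zeta_n=0$ in the rounds after the first exit from $rB$. Up to and including the exit, $e_n$ equals
\begin{equation*}
\tilde e_n=\sum_{k=1}^n\Phi_{n,k}\zeta_k,\qquad
\Phi_{n,k}=(I-\gamma\Sigma_n)\cdots(I-\gamma\Sigma_{k+1}).
\end{equation*}
The matrices $\Phi_{n,k}$ are not random and have norm at most one. The inequality $\gamma^{-1}(I-\gamma\Sigma_n)^2+\Sigma_n\preceq\gamma^{-1}I$ gives, by induction on $n$,
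\begin{equation*}
\sum_{k=1}^n\Phi_{n,k}\Sigma_k\Phi_{n,k}^T\preceq\gamma^{-1}I.
\end{equation*}

For a unit vector $p$, the number $p\cdot\tilde e_n$ is therefore a sum of martingale differences bounded by $2$. By (1), their conditional variances add up to at most $\sigma^2=2dr/\theta$. Freedman's inequality \cite{Freedman} states that such a sum is at least $t$ with probability at most $\exp(-t^2/(2\sigma^2+4t))$. Thus
\begin{equation*}
\Prob\big(p\cdot\tilde e_n\ge r/2\big)\le\exp\Big(-\frac{\theta r}{24d}\Big)=\frac{e^{-2d}}m.
\end{equation*}
The unit sphere has a $1/2$-net with at most $5^d$ points, and $\abs{\tilde e_n}>r$ implies $p\cdot\tilde e_n\ge r/2$ for some $p$ in the net. The probability of an exit is thus at most $5^de^{-2d}<1$, so some play stays in $rB$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:balance}]
We first make two reductions. Replace $P_n$ by $\frac12(P_n+\frac1mB)$, and each offer $V_n$ by $\frac12(V_n+\frac1mB)$. This preserves \eqref{eq:offer}, and a bound $r$ in the new game gives the bound $2r+1$ in the original one. We may therefore assume that the origin is interior to every $P_n$.

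The compact set $\frac\theta2P_n$ then lies in the interior of $\co V_n$, and hence in the convex hull of a finite subset of $V_n$. The player may disregard the other points. After replacing $\theta$ by $\theta/2$, we may thus assume that all offers are finite. Both reductions affect only the constant $c$, and the second bound now follows from Theorem \ref{thm:log}.

For the first bound, let $Z=P_n\cap(-P_n)$. Let $v$ be any random vector in $P_n$ whose mean $a$ belongs to $Z$. For a random variable $\phi$ with $\abs\phi\le1$, convexity and $0\in P_n$ give
\begin{equation*}
\E[\phi v]=\E[(1+\phi)v]-a\in2P_n+P_n=3P_n.
\end{equation*}
The same holds for $-\phi$, so $\E[\phi v]\in3Z$. Take $\phi=\operatorname{sign}(p_k\cdot v)$, with $p_k$ from Theorem \ref{thm:Auerbach}. Then $\E\abs{p_k\cdot v}\le3$ for each $k$, and hence
\begin{equation*}
\E\norm v_Z\le3d.
\end{equation*}
By \eqref{eq:offer}, every point of $\theta Z$ is the mean of a random vector in $V_n$. Every offer is therefore $(Z_n,3d/\theta)$-admissible, where the body $Z_n=\theta\big(P_n\cap(-P_n)\big)$ is known in advance. By Theorem \ref{thm:bounded}, the player can keep the Euclidean norms of the partial sums at most $\sqrt d\,D(d,3d/\theta)$. Finally, \eqref{eq:recursion} gives
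\begin{equation*}
D(d,\Lambda)+1\le\prod_{k=0}^{d-1}50000\,d^2\big((32d)^k\Lambda\big)^3.
\end{equation*}
With $\Lambda=3d/\theta$ this yields the bound $(2d)^{cd^2}\theta^{-3d}$.
\end{proof}

We do not know whether the constant in \eqref{eq:intro} can be taken both independent of $N$ and polynomial in $d$, as it can when $F$ is Lipschitz continuous.

\begin{thebibliography}{99}

\bibitem{ALS}
R.~Alweiss, Y.~P. Liu, and M.~Sawhney.
Discrepancy minimization via a self-balancing walk.
In \emph{Proceedings of the 53rd ACM Symposium on Theory of Computing}, pages 14--20, 2021.

\bibitem{Barany}
I.~B\'ar\'any.
On a class of balancing games.
\emph{J. Combin. Theory Ser. A}, 26:115--126, 1979.

\bibitem{BG}
I.~B\'ar\'any and V.~S. Grinberg.
On some combinatorial questions in finite-dimensional spaces.
\emph{Linear Algebra Appl.}, 41:1--9, 1981.

\bibitem{BI}
E.~M. Bronshtein and L.~D. Ivanov.
The approximation of convex sets by polyhedra.
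\emph{Siberian Math. J.}, 16:852--853, 1975.

\bibitem{DBP}
F.~S. De~Blasi and G.~Pianigiani.
Non-convex-valued differential inclusions in Banach spaces.
\emph{J. Math. Anal. Appl.}, 157:469--494, 1991.

\bibitem{DF98}
T.~Donchev and E.~Farkhi.
Stability and Euler approximation of one-sided Lipschitz differential inclusions.
\emph{SIAM J. Control Optim.}, 36:780--796, 1998.

\bibitem{DF89}
A.~L. Dontchev and E.~M. Farkhi.
Error estimates for discretized differential inclusions.
\emph{Computing}, 41:349--358, 1989.

\bibitem{Freedman}
D.~A. Freedman.
On tail probabilities for martingales.
\emph{Ann. Probab.}, 3:100--118, 1975.

\bibitem{Grammel}
G.~Grammel.
Towards fully discretized differential inclusions.
\emph{Set-Valued Anal.}, 11:1--8, 2003.

\bibitem{KW}
J.~Kiefer and J.~Wolfowitz.
The equivalence of two extremum problems.
\emph{Canad. J. Math.}, 12:363--366, 1960.

\bibitem{OpenAI}
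OpenAI.
The Euclidean Steinitz--Bergstr\"om theorem.
Preprint, github.com/openai/math, 2026.

\bibitem{Rieger}
J.~Rieger.
Robust boundary tracking for reachable sets of nonlinear differential inclusions.
arXiv:1308.3643, 2013.

\bibitem{S1}
M.~Sandberg.
Convergence of the forward Euler method for nonconvex differential inclusions.
\emph{SIAM J. Numer. Anal.}, 47:308--320, 2008.

\bibitem{S2}
M.~Sandberg.
The forward Euler scheme for nonconvex Lipschitz differential inclusions converges with rate one.
arXiv:0901.4811, 2009.

\bibitem{Spencer77}
J.~Spencer.
Balancing games.
\emph{J. Combin. Theory Ser. B}, 23:68--74, 1977.

\bibitem{Spencer94}
J.~Spencer.
Randomization, derandomization and antirandomization: three games.
\emph{Theoret. Comput. Sci.}, 131:415--429, 1994.

\bibitem{Tolstonogov}
A.~Tolstonogov.
\emph{Differential Inclusions in a Banach Space}.
Kluwer, Dordrecht, 2000.

\end{thebibliography}

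\end{document}
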